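\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Min}{Min}
\newcommand{\ML}{\mathcal{M}_q^+(L)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Sharp Computational Threshold for Maximum a Posteriori Estimation in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse precision matrices are often estimated by applying the local linear approximation (LLA) to a non-convex log posterior. We ask when LLA, or any efficient algorithm, can be guaranteed to find the maximum a posteriori (MAP) estimate. Let $\kappa$ be the ratio of the largest concavity of the penalty to the least curvature of the likelihood, over matrices with eigenvalues at most $L$. If $\kappa\le1$, the problem is convex and LLA solves it. We prove a converse for every bounded completely monotone prior with scale proportional to $n^{-1/2}$. If $\kappa>1$, no polynomial time algorithm approximates the MAP estimate unless $\mathrm{NP}=\mathrm{RP}$, even when the data are $n=q^3$ random samples from a sparse, well-conditioned model on $q$ variables. The same threshold holds for the SCAD and MCP penalties, tuned above the noise level, on graphs of degree four with $n\gg\log q$. In that regime, sampling the graphical horseshoe posterior is also hard if its global scale is a small enough power of $q$. Finally, for worst-case data and a class of priors that includes the Laplace--gamma mixtures, finding the graph of any LLA fixed point is CLS-hard once $\kappa>1$, and finding that of any local mode is PLS-hard.
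\end{abstract}

\section{Introduction}
A sparse precision matrix is the standard summary of conditional dependence in multivariate signal processing, and a posterior mode under a shrinkage prior is a popular estimate of it. Sagar, Datta, Banerjee and Bhadra \cite{source} compute such modes by the local linear approximation (LLA) of Zou and Li \cite{zouli}. Their central question is when LLA is guaranteed to return the \emph{maximum a posteriori} (MAP) estimate. The condition they give is complete monotonicity of the prior density, which makes LLA an expectation--maximization (EM) algorithm. However, EM only guarantees ascent. This leaves open when the maximum itself can be computed, by LLA or by any other method.

Let the rows of $Y\in\R^{n\times q}$ be i.i.d.\ $\mathcal N(0,\Omega_0^{-1})$ and let $S=n^{-1}Y^TY$. Put independent priors with density proportional to $e^{-\pen(|\omega_{ij}|)}$ on the off-diagonal elements of $\Omega$ and flat priors on the diagonal. Restrict the result to $\ML=\{\Omega:0\prec\Omega\preceq LI\}$, with $L$ fixed. A MAP estimate is a minimizer over $\ML$ of
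\begin{equation}\label{eq:J}
J(\Omega)=\ell(\Omega)+\sum_{i<j}\pen(|\omega_{ij}|),
\end{equation}
where $\ell(\Omega)=(n/2)\{\tr(S\Omega)-\log\det\Omega\}$. For a concave nondecreasing $f$, let $\rho(f)$ be the least $\rho\ge0$ for which $f(|x|)+\rho x^2/2$ is a finite convex function, and let $\rho(f)=\infty$ if there is none. Define
\begin{equation}\label{eq:kappa}
\kappa=L^2\rho(\pen)/n .
\end{equation}

Our contribution is to show that $\kappa=1$ is a computational threshold. For $\kappa\le1$, LLA reaches the minimum of $J$ from every start (Proposition~\ref{prop:easy}). For $\kappa>1$, and every bounded completely monotone prior with scale proportional to $n^{-1/2}$, approximating the MAP estimate is NP-hard under randomized reductions (Theorem~\ref{th:main}). The data in this result are not adversarial: they are a polynomially large random sample from a sparse, well-conditioned model. Thus, on these classes of models and unless $\mathrm{NP}=\mathrm{RP}$, LLA has a MAP guarantee exactly when any efficient algorithm has one. Theorem~\ref{th:high} gives the same threshold for sublinear penalties tuned above the noise level, with $n$ only slightly larger than $\log q$. Corollary~\ref{cor:ghs} treats the graphical horseshoe posterior at a small global scale. Theorem~\ref{th:local} shows, for worst-case data and sufficiently regular priors, that even the fixed points of LLA are hard to find.

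\section{Background and Motivation}
An even density $p$ is completely monotone if it is a mixture of Laplace densities, $p(x)=\int_0^\infty e^{-\lambda|x|}\pi(d\lambda)$. Examples are the Laplace--gamma mixture $p(x)\propto(1+|x|)^{-a}$ \cite{gdp} and the horseshoe \cite{cps,laplace}, which underlies the graphical horseshoe (GHS) \cite{ghs}. For $x>0$, let $\pi_x$ be the probability measure proportional to $e^{-\lambda x}\pi(d\lambda)$. Differentiating twice gives
\begin{equation}\label{eq:var}
\rho(-\log p)=\sup_{x>0}\operatorname{Var}_{\pi_x}(\lambda).
\end{equation}
This vanishes only for the Laplace density. With global scale $\tau$, the prior is $\tau^{-1}p(\omega/\tau)$ and
\[
\kappa=\frac{L^2\rho(-\log p)}{n\tau^2}.
\]
For the Laplace--gamma mixture, $\kappa=aL^2/(n\tau^2)$. Summing over ordered pairs in \eqref{eq:J}, as is done in \cite{source}, would double $\kappa$.

The known positive results are of three kinds. Loh and Wainwright \cite{lw17} use an eigenvalue bound to make the penalized graphical likelihood convex, and the condition $\kappa\le1$ is essentially theirs; see \cite{mcp} for regression. Under restricted strong convexity, all stationary points are within statistical error of the truth \cite{lw15}. If all signals are strong, LLA from a good start reaches the oracle estimator \cite{fxz}. None of these results says whether convexity is necessary.

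On the negative side, concave penalized regression is NP-hard in the worst case \cite{huo,chen}. There the reduction chooses the data, so these results leave open that the difficulty disappears when the model is true and the sample is large. The lower bound of \cite{zwj} for sparse regression allows random noise, but relies on an ill-conditioned design. We know of no earlier hardness result for \eqref{eq:J} on well-specified, well-conditioned data, and of none that starts at the boundary of convexity. The closest precedents for our method concern spin systems, where bistable gadgets and reductions from maximum cut give sharp thresholds for sampling \cite{sly,gkk}. We borrow that plan. The new difficulty is that the gadgets must survive sampling noise which is as strong as the prior.

\begin{remark}
The horseshoe density has a pole at the origin. Hence $\kappa=\infty$, and $J=-\infty$ at every matrix with a zero off-diagonal element. The global MAP problem for the exact GHS is therefore degenerate, and we state hardness for its posterior distribution instead. In computations, the mixture is replaced by a finite Riemann sum \cite[Appendix]{laplace}. That density is bounded and completely monotone, so Theorem~\ref{th:main} covers its MAP estimate.
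\end{remark}

\section{The threshold for MAP estimation under completely monotone priors}
It is convenient to write
\begin{equation}\label{eq:scale}
\pen(x)=nr^2\varphi(x/r),\qquad \kappa=L^2\rho(\varphi),
\end{equation}
where $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$ whenever $\varphi(0)$ is finite. The length $r$ is the size of an element at which the prior and the likelihood compete. The LLA update is
\begin{equation}\label{eq:lla}
\Omega^{(t+1)}=\underset{\Omega\in\ML}{\operatorname{argmin}}\Big\{\ell(\Omega)+\sum_{i<j}\pen'(|\omega^{(t)}_{ij}|)\,|\omega_{ij}|\Big\}.
\end{equation}
We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. The easy side of the threshold follows from the standard analysis of majorization algorithms \cite{mairal}.

\begin{proposition}\label{prop:easy}
Let $\kappa\le1$. For all data, the posterior is log-concave, and for every $\Omega^{(0)}\in\ML$ and $t\ge1$,
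\[
J(\Omega^{(t)})-\min J\le\frac{nq}{4}\min\{\kappa^t,\,1/t\}.
\]
\end{proposition}

To state the converse, we ask little of an algorithm. Throughout, $n$ and $r$ are functions of $q$ that are computable in time polynomial in $q$, and $n\le q^k$ for a fixed $k$. An \emph{efficient algorithm} is randomized and runs in time polynomial in $q$. It may read the elements of $Y$, and even of $\Omega_0$, to polynomially many digits.

\begin{definition}\label{def:hard}
MAP estimation is \emph{hard} on a class $\mathcal U_q\subset\ML$ if there is $\epsilon>0$ for which, unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm has the following property. For all large $q$ and all $\Omega_0\in\mathcal U_q$, with probability at least $1/2$ over $Y$ and its own randomness, it returns $\hat\Omega$ such that
\begin{equation}\label{eq:task}
\|\hat\Omega-\Omega\|_2\le\epsilon r\sqrt q
\end{equation}
for some $\Omega\in\ML$ with $J(\Omega)\le\inf J+\epsilon nr^2q$.

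Posterior sampling is \emph{hard} if the same holds when $\Omega$ in \eqref{eq:task} is a draw from the posterior, coupled to $\hat\Omega$ in any way.
\end{definition}

\begin{theorem}\label{th:main}
Let $p$ be any completely monotone density and let $n=q^k$ for an integer $k\ge3$. Let $r=n^{-1/2}$ and $\tau=\tau_0n^{-1/2}$, with $\tau_0$ fixed. Suppose that $\kappa>1$. Then there is a constant $C$ such that, on the class of $\Omega_0$ with at most $Cq$ edges and eigenvalues in $[1/C,L]$,
\begin{enumerate}
\item[(a)] MAP estimation is hard, provided $p$ is bounded;
\item[(b)] posterior sampling is hard.
\end{enumerate}
Both statements remain true if the restriction $\Omega\preceq LI$ is dropped from the prior.
\end{theorem}

Proofs of Proposition~\ref{prop:easy} and Theorem~\ref{th:main} are given in the Supplementary Material. By \eqref{eq:var}, every completely monotone prior other than the Laplace has a hard phase, which is $\tau_0^2<L^2\rho(-\log p)$. In its complement, LLA meets the requirement of Definition~\ref{def:hard} after $O(n)$ convex subproblems, and after $O(\log n)$ if $\kappa<1$.

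The hardness already appears in a single column of $\Omega$. Given the other columns, this column solves a penalized least squares problem \cite{wang,source}. If $\kappa>1$, the objective for one element can have two wells, but sampling noise overwhelms them when $\kappa$ is close to one. We therefore tie $m$ elements together, by making the likelihood stiff in every direction except that of their average. The wells of the average have depth of order $m$, whereas the noise has order $\sqrt m$. Weak interactions among these averages then encode a maximum cut problem.

\section{Hardness in high dimensions and for the GHS}
The graphs in Theorem~\ref{th:main} have a hub, and $n$ exceeds $q$. In high dimensions one uses a stronger penalty, with $r$ at least of order $(\log q/n)^{1/2}$. Both restrictions can then be removed.

\begin{theorem}\label{th:high}
Let $\pen(x)=nr^2\varphi_q(x/r)$, where the $\varphi_q$ are concave and nondecreasing with $\varphi_q(0)=0$. Suppose that they converge pointwise to a finite function $\varphi$, with $\varphi(x)=o(x)$ as $x\to\infty$ and $L^2\rho(\varphi)>1$. For each $\eta\in(0,1)$ there is $C_0=C_0(\varphi,L,\eta)$ such that, if
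\[
r\to0\quad\text{and}\quad nr^2\ge C_0\log q,
\]
then MAP estimation is hard on the class of $\Omega_0$ with maximum degree four and eigenvalues in $[(1-\eta)L,L]$.
\end{theorem}

For a fixed shape $\varphi_q=\varphi$, this again matches Proposition~\ref{prop:easy}. With tuning parameter $r$, the SCAD penalty \cite{scad} with parameter $a$ is hard for $a<1+L^2$ and gives a convex problem otherwise. For MCP \cite{mcp} with parameter $\gamma$, the boundary is $\gamma=L^2$. The limit $\varphi$ may jump at zero, which covers the $\ell_0$ penalty and leads to the next result.

\begin{corollary}\label{cor:ghs}
Let $p$ be a completely monotone density with $p(x)\asymp x^{-a}$ as $x\to\infty$, where $a>1$; the horseshoe has $a=2$ \cite{cps}. Let $n/\log q\to\infty$, $r=(\log q/n)^{1/2}$ and $\tau=n^{-1/2}q^{-b}$. For every sufficiently large fixed $b$, posterior sampling is hard on the class in Theorem~\ref{th:high}. If $p$ is bounded, MAP estimation is hard on that class as well.
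\end{corollary}

Theorem~\ref{th:high} and Corollary~\ref{cor:ghs} are proved in the Supplementary Material. If $L>1$, the proofs are unchanged when the prior is also restricted by $\Omega\succeq L^{-1}I$. Taking $n=q^2$, for example, then puts us under the assumptions with which the GHS posterior contracts at the rate $(q\log q/n)^{1/2}$ \cite[Corollary~4.7]{dual}. Unless $\mathrm{NP}=\mathrm{RP}$, that posterior cannot be sampled efficiently to within a small multiple of its own contraction rate.

The accuracy in \eqref{eq:task} has the best possible order for Theorem~\ref{th:high}. In its setting, both the MAP estimate and the graphical lasso over $\ML$ are within $O(r\sqrt q)$ of $\Omega_0$ with probability tending to one; see the end of Section~\ref{s:high}.

\section{Complexity of the fixed points of LLA}
The algorithm of \cite{source} is described there as returning a local optimum, and one might expect this weaker goal to be easy. The relevant complexity classes are PLS, which captures discrete local search \cite{sy}, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, which captures gradient descent \cite{cls}. Their complete problems are not believed to have polynomial time algorithms.

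\begin{theorem}\label{th:local}
Let $p$ be a completely monotone density, other than the Laplace, with $\int(1+\lambda^3)\pi(d\lambda)<\infty$. Let $n=q^4$, $r=n^{-1/2}$ and $\tau=\tau_0n^{-1/2}$, with $\tau_0$ fixed. Assume that $\varphi'$ and $\rho_0=-\varphi''(0+)$ can be evaluated to any number of digits in polynomial time, and that
\[
\kappa>\{\rho(\varphi)/\rho_0\}^2 .
\]
There is a constant $C$ such that, given a rational matrix $S$ with eigenvalues in $[1/L,C]$,
\begin{enumerate}
\item[(a)] finding the edge set of some fixed point of \eqref{eq:lla} is CLS-hard;
\item[(b)] finding the edge set of some local minimizer of $J$ is PLS-hard.
\end{enumerate}
\end{theorem}

The proof is in the Supplementary Material. The condition holds for small enough $\tau_0$, because the ratio $\rho(\varphi)/\rho_0$ does not depend on the scale. It reduces to $\kappa>1$ when the penalty is most concave at the origin, as it is for the Laplace--gamma mixtures. For these priors the global mode, the local modes and the fixed points of LLA all become hard at the same value of $\tau$. Unlike our other results, Theorem~\ref{th:local} concerns worst-case data, and the edges that carry the hardness have exponentially small weights.

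\section{Concluding remarks}
Complete monotonicity makes LLA an EM algorithm, but whether the MAP estimate can be computed depends on the variance in \eqref{eq:var}. In the regimes studied here, LLA succeeds as long as the objective is convex. Beyond that point, unless $\mathrm{NP}=\mathrm{RP}$, no efficient method has a guarantee over sparse, well-conditioned models. This includes any polynomial number of LLA steps from random starts.

Our hard models contain elements of order $r$, so there is no conflict with results that assume strong signals \cite{fxz}. Nor do we claim that estimating $\Omega_0$ is hard. Two questions remain open: whether an exact local mode is hard to find on random data, and where the threshold lies when $\Omega_0$ is itself drawn from the prior.

\clearpage
\onecolumn
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{S.\Roman{section}}
\renewcommand\theequation{S.\arabic{equation}}
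\begin{center}{\huge Supplementary Material}\end{center}

The letter $C$ denotes constants that do not depend on $q$ or on the instance, and ``w.h.p.'' means with probability tending to one as $q\to\infty$. We use repeatedly that $-\log\det$ is $L^{-2}$-strongly convex on $\ML$ in the norm $\|\cdot\|_2$.

\section{Proof of Proposition~\ref{prop:easy}}
The function $\ell$ is $n/(2L^2)$-strongly convex. The penalty in \eqref{eq:J} becomes convex on adding $\rho(\pen)\|\Omega\|_2^2/4$. Hence $J$ is convex if $\kappa\le1$.

Since $\pen$ is concave and $\rho(\pen)<\infty$, its derivative exists and is $\rho(\pen)$-Lipschitz on $[0,\infty)$. Let $M_t$ be the objective in \eqref{eq:lla}, shifted by a constant so that $M_t(\Omega^{(t)})=J(\Omega^{(t)})$. Then
\[
J(\Omega)\le M_t(\Omega)\le J(\Omega)+\frac{n\kappa}{4L^2}\|\Omega-\Omega^{(t)}\|_2^2 .
\]
In particular, $J(\Omega^{(t)})$ is nonincreasing. The sublevel sets of $J$ are compact, so a minimizer $\Omega^*$ exists. Put $d_t=\|\Omega^{(t)}-\Omega^*\|_2$, and note that $d_0^2\le qL^2$. Strong convexity gives $M_t(\Omega^*)\ge M_t(\Omega^{(t+1)})+nd_{t+1}^2/(4L^2)$. Therefore
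\[
0\le J(\Omega^{(t+1)})-J(\Omega^*)\le\frac{n}{4L^2}\,(\kappa d_t^2-d_{t+1}^2).
\]
This yields $d_t^2\le\kappa^td_0^2$ and the geometric bound. Summing over $t$ yields the bound $nq/(4t)$. \qed

\section{Encoding maximum cut in double wells}
Let $A$ be the adjacency matrix of a cubic graph on $N$ vertices. Put $\En(\sigma)=\sigma^TA\sigma/2$, and let $\sigma^*$ minimize $\En$ over $\{\pm1\}^N$. The cut defined by $\sigma$ has $3N/4-\En(\sigma)/2$ edges. Maximum cut is APX-complete on cubic graphs \cite{ak}, so by the PCP theorem \cite{pcp} we have the following.

\medskip\noindent\textbf{Fact.} There is $\epsilon_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm finds, for every large cubic graph and with probability at least $1/3$, a vector $\sigma\in\{\pm1\}^N$ with $\En(\sigma)\le\En(\sigma^*)+\epsilon_0N$.

\medskip Our reductions build $\Omega_0$ from $A$, simulate $Y$, run the supposed algorithm, and read such a $\sigma$ from its output. Polynomially many digits of $Y$ can be simulated in polynomial time with total variation error $o(1)$.

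\begin{lemma}\label{lem:well}
Let $h>0$, and let $\psi:\R\to\R$ be lower semicontinuous with $|\psi(u)|\le C(1+|u|)$. Suppose that $\psi(u)+hu^2/2$ is not convex. Then there are constants $c,T>0$, and for every cubic graph a vector $u^*\in[-T,T]^N$ and a set of \emph{good} vectors in $\R^N$, with the following properties.
\begin{enumerate}
\item[(i)] From any vector within distance $c\sqrt N$ of a good vector, a $\sigma$ as in the Fact can be computed in polynomial time.
\item[(ii)] For every small $\delta>0$ there is a rational $\mu$, independent of the graph and with $|\mu|\le T-1$, such that
\[
\Phi_0(u)=\sum_{v=1}^N\psi(u_v)+\tfrac12(u-\mu\one)^T(hI+\delta A)(u-\mu\one)
\]
satisfies $\Phi_0(u)\ge\Phi_0(u^*)+c\delta(N+\|u\|_2^2)$ for every $u$ that is not good.
\end{enumerate}
The coordinates of $u^*$ take two values, which do not depend on the graph.
\end{lemma}

\begin{proof}
For some $\nu$, the function $\psi(u)+hu^2/2-\nu u$ has more than one minimizer. Otherwise the minimizer would be a continuous function of $\nu$ with range $\R$. Then $\psi(u)+hu^2/2$ would have a supporting line at every point and would be convex.

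Fix such a $\nu$, and let $W\ge0$ be this function minus its minimum. Let $u_0-\Delta<u_0+\Delta$ be the smallest and largest zeros of $W$. Put $u^*=u_0\one+\Delta\sigma^*$. Let $\sigma(u)$ be the projection of $(u-u_0\one)/\Delta$ onto $[-1,1]^N$. Call $u$ good if $\En(\sigma(u))\le\En(\sigma^*)+\epsilon_0N/2$.

On $[-1,1]^N$ we have $|\En(\sigma)-\En(\sigma')|\le3\sqrt N\|\sigma-\sigma'\|_2$. Also $\En$ is affine in each coordinate, so a point of the cube can be rounded to a vertex without increasing $\En$. This proves (i); fixed rational approximations of $u_0$ and $\Delta$ suffice for the computation.

For (ii), first define $\mu$ by $(h+3\delta)\mu=\nu+3\delta u_0$. It is bounded uniformly in $\delta\le1$, which determines $T$. Since $A\one=3\one$,
\[
\Phi_0(u)=\sum_vW(u_v)+\frac\delta2(u-u_0\one)^TA(u-u_0\one)+\text{const}.
\]
Let $d(x)$ be the distance from $x$ to $[u_0-\Delta,u_0+\Delta]$, and put $R=3\Delta d+3d^2/2$. Expanding the quadratic form around $\Delta\sigma(u)$ gives
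\[
\Phi_0(u)-\Phi_0(u^*)\ge\sum_v\{W(u_v)-\delta R(u_v)\}+\delta\Delta^2\{\En(\sigma(u))-\En(\sigma^*)\}.
\]
The function $W$ is lower semicontinuous, is positive wherever $d>0$, and grows quadratically. Hence $R\le\Delta^2\epsilon_0/4+CW$ and $1+x^2\le C\{1+W(x)\}$. If $\delta$ is small and $u$ is not good, the right side is therefore at least
\[
\tfrac12\sum_vW(u_v)+\tfrac14\delta\Delta^2\epsilon_0N\ge2c\delta(N+\|u\|_2^2),
\]
with $c$ independent of $\delta$. Replacing $\mu$ by $\mu'$ changes $\Phi_0(u)-\Phi_0(u^*)$ by at most $C|\mu-\mu'|(N+\|u\|_2^2)$. So $\mu$ may be taken rational.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
Here $\pen(x)=\varphi(\sqrt n\,x)$ for a fixed $\varphi$. The function $e^{-\varphi(|x|)}$ is integrable, and $\varphi(x)\le C(1+x)$ by concavity. In case (a), $\varphi$ is also continuous with $\varphi\ge\varphi(0)=0$.

Following \cite{wang}, parametrize positive definite matrices by $(\Omega_{11},\beta,\gamma)$, with $\Omega_{11}\succ0$ and $\gamma>0$:
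\[
\Omega=\begin{bmatrix}\Omega_{11}&\beta\\ \beta^T&\gamma+\beta^T\Omega_{11}^{-1}\beta\end{bmatrix},\qquad
S=\begin{bmatrix}S_{11}&s\\ s^T&s_{qq}\end{bmatrix}.
\]
The Jacobian is one. With $x=\sqrt n\,\beta$, the objective $J$ is the sum of a function of $(\Omega_{11},\gamma)$ and
\begin{equation}\label{eq:col}
F(x)=\tfrac12x^T\tilde Hx-y^Tx+\sum_i\varphi(|x_i|),\qquad \tilde H=s_{qq}\Omega_{11}^{-1},\quad y=-\sqrt n\,s .
\end{equation}

We treat both cases together. Given an integer $K$, let $\Min_xF$ denote $\inf_xF$ in case (a). In case (b), let it denote $-\log\int e^{-F}$, where each coordinate is integrated against $(K/2\pi)^{1/2}dx$. In both cases $\Min$ is monotone and concave in $F$, and it is additive over sums of functions of separate coordinates. The constants below are chosen in the order $L_0,h,K,\delta,\zeta,m,\epsilon$.

\medskip\noindent\emph{Step 1: the model.}
Since $\kappa>1$, there are rationals $L_0<L$ and $h$ with $L_0^{-2}<h<\rho(\varphi)$. With $z\sim\mathcal N(0,1)$, define
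\[
\varphi_K(u)=\Min_x\{K(x-u)^2/2+\varphi(|x|)\},\qquad \psi(u)=E\,\varphi_K(u+z/\sqrt K).
\]
The function $\varphi_K$ is continuous and satisfies $-C-\log K\le\varphi_K(u)\le C(1+|u|)$, with $C$ independent of $K$. As $K\to\infty$, it converges to $\varphi(|u|)$ locally uniformly on $\R\setminus\{0\}$. Hence $\psi(u)\to\varphi(u)$ for each $u>0$. By \eqref{eq:var}, $\varphi''<-h$ on some interval in $(0,\infty)$. So we can fix $K$ such that $\psi(u)+hu^2/2$ is not convex and $K^{-1}+h^{-1}<L_0^2$. Apply Lemma~\ref{lem:well} to this continuous $\psi$, with a small rational $\delta$.

Given a cubic graph, let $q=mN+1$. Index the first $mN$ variables by pairs $(v,j)$, with $v\le N$ and $j\le m$. Define $Q$ and $H$ by
\[
Q^{-1}=h^{-1}I-\delta h^{-2}A,\qquad H^{-1}=K^{-1}I+Q^{-1}\otimes m^{-1}\one\one^T .
\]
Then $\|Q-hI-\delta A\|_\op\le C\delta^2$, and the eigenvalues of $H^{-1}$ lie in $[K^{-1},L_0^2]$. Let $\Omega_0$ have the parameters $\Omega_{11}=(L_0H)^{-1}$, $\beta=\mu\one/\sqrt n$ and $\gamma=L_0$. It has at most $(2m+1)q$ edges. Since $\|\beta\|_2\to0$, its eigenvalues lie within $o(1)$ of $[1/(KL_0),L_0]$. Thus $\Omega_0$ belongs to the class in the theorem.

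\medskip\noindent\emph{Step 2: localization.}
Consider first the prior without the restriction $\Omega\preceq LI$. Up to a constant, $\ell=nD/2$, where
\[
D(\Omega)=\tr(S\Omega)-\log\det(S\Omega)-q\ge0 .
\]
We have $\|S-\Omega_0^{-1}\|_2^2=O_P(q^2/n)$, so $nD(\Omega_0)=O_P(q^2)$. Moreover, w.h.p., $D(\Omega)=o(1)$ implies $\|\Omega-\Omega_0\|_\op=o(1)$.

In case (a), the penalty is nonnegative, and at $\Omega_0$ it is $O(q\sqrt n)=o(n)$. Hence, w.h.p., every $\Omega$ with $J(\Omega)\le J(\Omega_0)+q$ has $D(\Omega)=o(1)$.

In case (b), $nD=O_P(q^2)$ throughout the cube of side $1/n$ centred at $\Omega_0$. The product prior gives this cube mass at least $\exp\{-C(q^2\log n+q\sqrt n)\}=e^{-o(n)}$. Also $D\ge\tr(S\Omega)/2-q$, so w.h.p.\ the integral of $e^{-D}$ against the prior is at most $C^q$. For each $\eta>0$, the posterior probability of $\{D>\eta\}$ is thus at most $e^{-n\eta/2+o(n)}$.

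In both cases we may therefore confine attention to $\Omega$ with $\|\Omega-\Omega_0\|_\op=o(1)$. Such matrices lie in $\ML$. So the restriction does not change $\inf J$, and it changes the posterior by $o(1)$ in total variation. We drop it from now on.

\medskip\noindent\emph{Step 3: averaging the noise.}
Given the last variable $Y_q$, the other variables are normal with mean $-L_0H\mu\one Y_q/\sqrt n$ and covariance $L_0H$. Hence
\[
y=L_0s_{qq}\,\mu H\one+(L_0s_{qq})^{1/2}H^{1/2}z,\qquad z\sim\mathcal N(0,I_{mN}).
\]
We have $L_0s_{qq}\to1$ in probability, and $\|\tilde H-H\|_\op=o(1)$ by Step 2. The matrix $H\preceq KI$ equals $KI$ on a subspace of codimension $N$. So $\|H^{1/2}z-\sqrt Kz\|_2^2\le2KN$ w.h.p. For $m\ge K/\zeta^2$, it follows that w.h.p.
\[
F(x)=\tfrac12(x-\mu\one)^TH(x-\mu\one)-\sqrt Kz^Tx+\sum_{v,j}\varphi(|x_{vj}|)+e(x),\qquad |e(x)|\le\zeta(mN+\|x\|_2^2),
\]
up to an additive constant, which we discard. Introduce $u\in\R^N$ and set
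\[
F(x,u)=\sum_{v,j}\Big\{\frac K2(x_{vj}-u_v)^2-\sqrt Kz_{vj}x_{vj}+\varphi(|x_{vj}|)\Big\}+\frac m2(u-\mu\one)^TQ(u-\mu\one)+e(x).
\]
The matrix $H^{-1}$ is the covariance of $x$ when $u\sim\mathcal N(\mu\one,(mQ)^{-1})$ and $x_{vj}\mid u\sim\mathcal N(u_v,1/K)$. Therefore $\min_uF(x,u)=F(x)$ and $\int e^{-F(x,u)}du\propto e^{-F(x)}$; this is the Hubbard--Stratonovich transformation. The minimizer is
\[
u(x)=(KI+Q)^{-1}(K\bar x+\mu Q\one),\qquad \bar x_v=m^{-1}\sum_jx_{vj},
\]
and the map $x\mapsto u(x)$ is $m^{-1/2}$-Lipschitz.

Put $\Phi(u)=m^{-1}\Min_xF(x,u)$. We claim that, for $m$ large, w.h.p.\ and for all $u$,
\begin{equation}\label{eq:Phi}
|\Phi(u)-\Phi_0(u)-\text{const}|\le C(\zeta+\delta^2)(N+\|u\|_2^2),
\end{equation}
where $C$ does not depend on $\delta$, $\zeta$ or $m$. For scalars $u,z$, let
\[
f_\theta(u,z)=\Min_x\{K(x-u)^2/2-\sqrt Kzx+\varphi(|x|)+\theta x^2\}.
\]
This is concave in $\theta$, and $|f_\theta|\le C(1+u^2+z^2)$ for $|\theta|\le K/4$. Hence $|f_{\pm\zeta}-f_0|\le C\zeta(1+u^2+z^2)$ for $\zeta\le K/8$. By monotonicity of $\Min$, and since $\|z\|_2^2\le2mN$ w.h.p., removing $e(x)$ changes $\Phi(u)$ by at most $C\zeta(N+\|u\|_2^2)$.

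Completing the square gives
\[
f_0(u,z)+z^2/2=\varphi_K(u+z/\sqrt K)-\sqrt Kzu .
\]
This is continuous in $u$, has mean $\psi(u)$, and is bounded in absolute value by $C(1+|u|)(1+|z|)$. Consider the i.i.d.\ nonnegative variables
\[
V_v=\sup_{u\in\R}\Big[\,\Big|m^{-1}\sum_j\{f_0(u,z_{vj})+z_{vj}^2/2\}-\psi(u)\Big|-\zeta u^2\Big].
\]
Because the envelope is linear in $u$, the contribution of $|u|>M$ to $EV_v$ tends to zero as $M\to\infty$, uniformly in $m$. The contribution of $|u|\le M$ tends to zero as $m\to\infty$, by the uniform law of large numbers. So $EV_v\le\zeta$ for large $m$, and then $\sum_vV_v\le2\zeta N$ w.h.p. Together with $\|Q-hI-\delta A\|_\op\le C\delta^2$, this proves \eqref{eq:Phi}.

\medskip\noindent\emph{Step 4: recovering the cut.}
Take $\delta$, and then $\zeta/\delta$, small. By \eqref{eq:Phi}, Lemma~\ref{lem:well}(ii) and continuity of $\psi$, there is $w>0$, independent of $m$ and $N$, such that
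\begin{equation}\label{eq:gap}
\Phi(u)-\Phi(u')\ge\tfrac12c\delta(N+\|u\|_2^2)
\end{equation}
whenever $u$ is not good and $u'$ lies in the cube of side $w$ centred at $u^*$.

In case (a), let $J(\Omega)\le\inf J+\epsilon q$. Varying only $x$ shows that $F(x)\le\inf F+\epsilon q$. Hence $m\Phi(u(x))\le F(x)\le m\Phi(u^*)+\epsilon q$. By \eqref{eq:gap}, $u(x)$ is good if $\epsilon<c\delta/4$.

In case (b), draw $\Omega$ from the posterior, and then draw $u\sim\mathcal N(u(x),\{m(KI+Q)\}^{-1})$. Given $(\Omega_{11},\gamma)$, the pair $(x,u)$ has density proportional to $e^{-F(x,u)}$, so $u$ has density proportional to $e^{-m\Phi(u)}$. By \eqref{eq:gap}, the probability that $u$ is not good is at most
\[
w^{-N}e^{-mc\delta N/2}\{2\pi/(mc\delta)\}^{N/2},
\]
which tends to zero for large fixed $m$. Also $\|u-u(x)\|_2^2\le2N/(mK)$ w.h.p.

Finally, suppose that $\hat\Omega$ satisfies \eqref{eq:task}, and let $\hat x$ be $\sqrt n$ times the off-diagonal part of its last column. Then $\|u(\hat x)-u(x)\|_2\le\epsilon\sqrt{q/m}\le2\epsilon\sqrt N$. For large $m$ and small $\epsilon$, the vector $u(\hat x)$ is thus within $c\sqrt N$ of a good vector. By Lemma~\ref{lem:well}(i), we obtain a cut as in the Fact with probability at least $1/2-o(1)$. \qed

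\section{Proof of Theorem~\ref{th:high} and Corollary~\ref{cor:ghs}}\label{s:high}
\noindent\emph{Proof of Theorem~\ref{th:high}.}
Choose a rational $L_0\in((1-\eta)L,L)$ with $h=L_0^{-2}<\rho(\varphi)$. Apply Lemma~\ref{lem:well} to $\psi(u)=\varphi(|u|)$, with $\delta=h\theta^2$ for a small rational $\theta$. Let $q=2N$ and define
\[
B=L_0(1+3\theta^2)(I+\theta A),\qquad
\Omega(u)=\begin{bmatrix}B&r\diag(u)\\ r\diag(u)&B\end{bmatrix},\qquad \Omega_0=\Omega(\mu\one).
\]
For small $\theta$, large $q$ and $u\in[-T,T]^N$, the matrix $\Omega(u)$ has degree at most four and eigenvalues in a compact subset of $((1-\eta)L,L)$. The implied constants below do not depend on $\theta$.

In operator norm, $B^{-1}=L_0^{-1}\{I-\theta A+\theta^2(A^2-3I)\}+O(\theta^3)$. The matrices $A$ and $A^2-3I$ have zero diagonals, and the operator norm is submultiplicative for the Hadamard product $\circ$. Hence
\[
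\|B^{-1}\circ B^{-1}-hI-\delta A\|_\op\le C\theta^3 .
\]
By Bernstein's inequality, $\max_{i,j}|(S-\Omega_0^{-1})_{ij}|\le C(\log q/n)^{1/2}$ w.h.p. We choose $C_0$ so that this is at most $\theta^3r$, and we take $q$ so large that $r\le\theta^3$.

Let $u\in[-T,T]^N$ and $U=\diag(u-\mu\one)$. Since $\|\Omega(u)-\Omega_0\|_\op=O(r)$, Taylor expansion gives
\begin{align}
\frac{\ell(\Omega(u))-\ell(\Omega_0)}{nr^2}&=\tfrac12\tr(B^{-1}UB^{-1}U)+O(\theta^3N)
=\tfrac12(u-\mu\one)^T(hI+\delta A)(u-\mu\one)+O(\theta^3N),\label{eq:val}\\
\Gamma:=\frac{S-\Omega(u)^{-1}}r&=\begin{bmatrix}0&B^{-1}UB^{-1}\\ B^{-1}UB^{-1}&0\end{bmatrix}+O(\theta^3),\qquad B^{-1}UB^{-1}=hU+O(\theta).\label{eq:grad}
\end{align}
The errors in \eqref{eq:grad} are element-wise.

Now take any $\Omega\in\ML$. Let $u_v$ be the projection of $\omega_{v,N+v}/r$ onto $[-T,T]$, and put $Z=(\Omega-\Omega(u))/r$. Strong convexity gives
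\begin{equation}\label{eq:sc}
\frac{J(\Omega)-J(\Omega(u))}{nr^2}\ge\frac12\sum_{i,j}\Big(\Gamma_{ij}Z_{ij}+\frac{Z_{ij}^2}{2L^2}\Big)
+\sum_{i<j}\big\{\varphi_q(|\omega_{ij}|/r)-\varphi_q(|\Omega(u)_{ij}|/r)\big\}.
\end{equation}
We bound the contribution of each pair $\{i,j\}$.
\begin{itemize}
\item For a pair $\{v,N+v\}$, either $Z_{ij}=0$, or $|u_v|=T$ and $Z_{ij}$ has the sign of $u_v$. In the second case $\Gamma_{ij}=h(u_v-\mu)+O(\theta)$ has that sign too, because $|\mu|\le T-1$. As $\varphi_q$ is nondecreasing, the contribution is nonnegative.
\item For the $O(N)$ diagonal elements and edges of the two blocks $B$, we have $\Gamma_{ij}=O(\theta^3)$. For an edge, put $M=|B_{ij}|/r$. By concavity, its penalty term is at least $-|Z_{ij}|\varphi_q(M)/M$. Since $M\to\infty$, we have $\limsup\varphi_q(M)/M\le\varphi(x)/x$ for every $x>0$, so this ratio tends to zero. Each contribution is therefore at least $-C\theta^3$.
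\item For every other pair, $\Omega(u)_{ij}=0$ and $\Gamma_{ij}=O(\theta)$. Concavity gives $\varphi_q(|Z|)+Z^2/(4L^2)\ge\min\{\varphi_q(1),1/(4L^2)\}|Z|$, and $\varphi_q(1)\to\varphi(1)>0$. For small $\theta$, the contribution is at least $Z_{ij}^2/(4L^2)\ge0$.
\end{itemize}
Thus $J(\Omega)\ge J(\Omega(u))-C\theta^3nr^2N$.

The monotone functions $\varphi_q$ converge locally uniformly on $(0,\infty)$. So there are $a_q\to0$ with $\sup_{[a_q,T]}|\varphi_q-\varphi|\to0$. Obtain $\tilde u$ from $u$ by setting to zero the coordinates with $|u_v|<a_q$. Then $\|\tilde u-u\|_2=o(\sqrt N)$ and $\varphi_q(|u_v|)\ge\varphi(|\tilde u_v|)-o(1)$. Also $\varphi_q(|u^*_v|)\to\varphi(|u^*_v|)$, uniformly in $v$. By \eqref{eq:val},
\[
\frac{J(\Omega)-J(\Omega(u^*))}{nr^2}\ge\Phi_0(\tilde u)-\Phi_0(u^*)-C\theta^3N .
\]
Fix $\theta$, and then $\epsilon$, so that $C\theta^3+2\epsilon<ch\theta^2$. By Lemma~\ref{lem:well}(ii), w.h.p.\ and for all $\Omega\in\ML$,
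\begin{equation}\label{eq:decode}
J(\Omega)\le J(\Omega(u^*))+\epsilon nr^2q\quad\Longrightarrow\quad\tilde u\text{ is good}.
\end{equation}
If $\hat\Omega$ satisfies \eqref{eq:task} for such an $\Omega$, the projections of $\hat\omega_{v,N+v}/r$ onto $[-T,T]$ form a vector within $2\epsilon\sqrt N$ of $\tilde u$. With $2\epsilon\le c$, Lemma~\ref{lem:well}(i) and the Fact complete the proof. The constants $C_0$ and $\epsilon$ depend only on $\varphi$, $L$ and $\eta$. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{cor:ghs}.}
Multiplying $r$ by a constant only changes $\epsilon$ in Definition~\ref{def:hard}, so we may choose that constant. We use the preceding proof with $\varphi(x)=\mathbf 1\{x>0\}$. That proof allows errors of order $\theta^3$ in the limit of $\varphi_q$, so the constants $nr^2/\log q$ below may be replaced by close enough rationals.

For MAP estimation, take $nr^2=ab\log q$. Then, for each $x>0$,
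\[
\varphi_q(x)=\frac{\log p(0)-\log p(rx/\tau)}{nr^2}\longrightarrow1 .
\]
Theorem~\ref{th:high} applies once $ab>C_0$.

For sampling, take $nr^2=\{b(a-1)-C_1\}\log q$, where $C_1=(k/2+2)(a-1)+2$. Let $\tilde J$ be the objective with the auxiliary penalty $P(x)=nr^2\min\{1,x\log q/r\}$. For large $b$, \eqref{eq:decode} holds for $\tilde J$, with $\epsilon$ independent of $b$. On $\ML$, the true posterior is proportional to $e^{-\tilde J}d\Lambda$. Here $\Lambda$ is a product measure, with Lebesgue measure on $[0,L]$ for each diagonal element and $e^{P(|\omega|)}\tau^{-1}p(\omega/\tau)\,d\omega$ for each off-diagonal element.

Put $w=1/(nq^2)$. On $|\omega|\le w$ we have $P\le1/q$. The prior probability of $|\omega|>w$ is at most $C(\tau/w)^{a-1}\le e^{-nr^2}/q$. So each off-diagonal factor of $\Lambda$ has mass at most $1+3/q$, and $\Lambda$ has total mass at most $e^{Cq}$.

Now consider the cube of half-side $w$ centred at $\Omega(u^*)$. It lies in $\ML$, and on it $\tilde J\le\tilde J(\Omega(u^*))+Cq$. Each zero element of $\Omega(u^*)$ contributes a factor of at least $1-1/q$ to the mass of the cube, and each diagonal element contributes $2w$. There are $O(q)$ nonzero off-diagonal elements. Near each of them $P=nr^2$, so each contributes at least $C^{-1}we^{nr^2}\tau^{a-1}\ge q^{-C}$. Here $C$ does not depend on $b$. Therefore the posterior probability that the premise of \eqref{eq:decode} fails for $\tilde J$ is at most
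\[
\exp(-\epsilon nr^2q+Cq\log q).
\]
This tends to zero for large $b$. The cut is recovered as before. \qed

\medskip\noindent\emph{The order of accuracy in Theorem~\ref{th:high}.}
Let $\Omega_0$ be any matrix in the class, and apply \eqref{eq:sc} with $\Omega_0$ in place of $\Omega(u)$. Then $\Gamma=O(\theta^3)$ w.h.p. Each zero of $\Omega_0$ contributes at least $Z_{ij}^2/(4L^2)$, as above. Each of the other $O(q)$ elements contributes at least $Z_{ij}^2/(8L^2)-C$, because $|\varphi_q(x)-\varphi_q(x')|\le C(1+|x-x'|)$. Hence $J(\Omega)\le J(\Omega_0)$ implies $\|\Omega-\Omega_0\|_2\le Cr\sqrt q$. The same argument applies to the lasso penalty $\varphi_q(x)=x$.

\section{Proof of Theorem~\ref{th:local}}
We use two known results. First, given a rational quadratic polynomial $g$ and $\eta>0$ in binary, it is CLS-hard \cite{qp} to find $u\in[-1,1]^N$ such that, for every $v$,
\begin{equation}\label{eq:kkt}
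u_v>-1\ \Rightarrow\ \partial_vg(u)\le\eta,\qquad u_v<1\ \Rightarrow\ \partial_vg(u)\ge-\eta .
\end{equation}
Second, given integer edge weights $w_{vv'}$, it is PLS-hard \cite{sy} to find a locally maximal cut, that is, $u\in\{\pm1\}^N$ with $u_v\sum_{v'}w_{vv'}u_{v'}\le0$ for every $v$.

By scaling and padding, we may assume that $\eta\le1$, that $N$ is large, and that $|\partial_vg(0)|+\sum_{v'}|\partial_{vv'}g|\le1$ for every $v$. Write $\rho=\rho(\varphi)$ and $\lambda_0=\varphi'(0+)>0$. By the moment assumption, $\varphi'$, $\varphi''$ and $\varphi'''$ are bounded. Also $\rho_0>0$, since $p$ is not Laplace.

\medskip\noindent\emph{Step 1: the instance.}
Let $q=2N+1$, $\delta=\eta/q^3$ and $\alpha=\delta^2$. Fix an integer $K\ge\rho$. The assumption on $\kappa$ allows us to fix a rational $L_0<L$ with $L_0^2>\rho/\rho_0^2$. For $\xi=(\xi^+,\xi^-)\in\R^{2N}$, define
\[
G(\xi)=\frac K2\|\xi^++\xi^--\one\|_2^2+\delta g(\xi^+-\xi^-),\qquad H=\rho_0I+\nabla^2G,\qquad B=(L_0H)^{-1}.
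\]
Since $H\succeq(\rho_0-2\delta)I$, the number $\rho\|B\|_\op^2$ is at most a constant less than one. In particular, $\|B\|_\op<\rho^{-1/2}<L_0$.

For a symmetric matrix $X$, let $Z(X)$ denote a matrix with zero diagonal and off-diagonal elements $n^{-1/2}\varphi'(\sqrt n|X_{ij}|)\chi_{ij}$, where $\chi_{ij}$ is a subgradient of $|\cdot|$ at $X_{ij}$. For $Z(B)$ we take $\chi_{ij}=\operatorname{sign}(B_{ij})$. In the notation of \eqref{eq:col}, define $S$ by
\[
S_{11}=B^{-1}-Z(B),\qquad y=\lambda_0\one-\alpha\nabla G(0),\qquad s_{qq}=1/L_0 .
\]
Here we round $\rho_0$, and then $Z(B)$ and $y$, to rationals with error at most $\alpha^3$. This takes polynomial time. Since $\sqrt n=q^2$, we have $S=\diag(B,L_0)^{-1}+O(1/q)$ in operator norm, so $S$ has eigenvalues in $[1/L,C]$.

For any LLA weights, the minimizer in \eqref{eq:lla} over all positive definite matrices satisfies $|(\Omega^{-1}-S)_{ij}|\le\lambda_0/\sqrt n$. It is therefore within $O(1/q)$ of $\diag(B,L_0)$ in operator norm, and the constraint $\Omega\preceq LI$ is inactive. Consequently, every fixed point satisfies $\Omega^{-1}=S+Z(\Omega)$ and $\|\tilde H-H\|_\op=O(1/q)$. For its last column, stationarity of \eqref{eq:col} reads
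\begin{equation}\label{eq:stat}
(\tilde Hx)_i-y_i+\varphi'(|x_i|)\chi_i=0,\qquad \chi_i\in\partial|x_i| .
\end{equation}
In particular, $\|x\|_2\le C\sqrt q$.

\medskip\noindent\emph{Step 2: every fixed point has a small nonnegative last column.}
Let $i'$ be the partner of $i$ in the pairing of $\xi^+$ with $\xi^-$, and put $e_i=(\rho_0+K)x_i+Kx_{i'}$. Then $(\tilde Hx)_i=e_i+O(q^{-1/2})$. So \eqref{eq:stat} gives $e_i=\lambda_0-\varphi'(|x_i|)\chi_i+o(1)$.

Suppose that $x_i<0$. Then $e_i\ge\lambda_0-o(1)$, which forces $x_{i'}\ge\lambda_0/(2K)$. This in turn gives $e_{i'}\le\lambda_0+o(1)$. But $e_{i'}-e_i=\rho_0(x_{i'}-x_i)\ge\rho_0\lambda_0/(2K)$, a contradiction. Hence $x\ge0$.

Multiply \eqref{eq:stat} by $x_i$ and sum. Using $x\ge0$ and $\varphi'(x_i)\ge\lambda_0-\rho x_i$, we obtain
\[
\{\rho_0+K-o(1)\}\|x\|_2^2\le x^T\tilde Hx\le\rho\|x\|_2^2+C\alpha\sqrt q\,\|x\|_2 .
\]
Since $K\ge\rho$, it follows that $\|x\|_2\le C\alpha\sqrt q$.

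\medskip\noindent\emph{Step 3: the other columns are close to $B$.}
The upper left block of $\Omega^{-1}$ is $\Omega_{11}^{-1}+\gamma^{-1}\Omega_{11}^{-1}\beta\beta^T\Omega_{11}^{-1}$. By Step 2 and the definition of $S_{11}$,
\[
\|\Omega_{11}^{-1}-B^{-1}-Z(\Omega_{11})+Z(B)\|_2\le C\alpha^2 .
\]
Take the inner product with $B-\Omega_{11}$. The map $X\mapsto Z(X)+\rho X$ is monotone, by the definition of $\rho$. Hence
\[
\{(\|B\|_\op+o(1))^{-2}-\rho\}\,\|B-\Omega_{11}\|_2^2\le C\alpha^2\|B-\Omega_{11}\|_2 .
\]
The factor in braces is bounded away from zero, so $\|\tilde H-H\|_2\le C\alpha^2$.

\medskip\noindent\emph{Step 4: proof of (a).}
Put $\xi=x/\alpha$ and $\zeta=q^2\alpha$. Substitute $\varphi'(x_i)=\lambda_0-\rho_0x_i+O(x_i^2)$ in \eqref{eq:stat}, and use Steps 2 and 3. For large $q$ this gives
\begin{equation}\label{eq:lp}
0\le\xi_i\le q,\qquad \partial_iG(\xi)\ge-\zeta,\qquad \xi_i>0\ \Rightarrow\ \partial_iG(\xi)\le\zeta .
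\end{equation}
The edge set of the fixed point reveals the support of $\xi$. Given that support, \eqref{eq:lp} is a feasible linear program, so some solution $\xi$ can be found in polynomial time.

For any solution, put $a_v=\xi_v^++\xi_v^-$ and $\bar u=\xi^+-\xi^-$. The two partial derivatives of $G$ at $v$ are $K(a_v-1)\pm\delta\,\partial_vg(\bar u)$. Adding their lower bounds gives $a_v\ge1-\zeta>0$. So at least one of the upper bounds applies, and $|a_v-1|\le\delta q+\zeta$. Define $u_v=\bar u_v/a_v\in[-1,1]$, so that $\max_v|u_v-\bar u_v|\le\delta q+\zeta$.

If $u_v>-1$, then $\xi_v^+>0$, and subtracting the two derivatives gives $\partial_vg(\bar u)\le\zeta/\delta$. Therefore
\[
\partial_vg(u)\le\zeta/\delta+\delta q+\zeta\le\eta .
\]
The case $u_v<1$ is symmetric. Thus $u$ satisfies \eqref{eq:kkt}, which proves (a).

\medskip\noindent\emph{Step 5: proof of (b).}
Apply the construction to
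\[
g(u)=M^{-1}\Big(\sum_{v<v'}w_{vv'}u_vu_{v'}-\|u\|_2^2/8\Big),\qquad \eta=1/(4M),
\]
where $M=1+\sum_{v<v'}|w_{vv'}|$. A local minimizer of $J$ is a local minimizer of the convex LLA majorant that touches $J$ there. So it is a fixed point, and Steps 1--4 apply. Its last column also minimizes \eqref{eq:col} locally.

Suppose that $\xi_v^+$ and $\xi_v^-$ are both positive. In the direction that raises the first coordinate and lowers the second, the second derivative of $F$ is
\[
4\delta\,\partial_{vv}g+O(\alpha\sqrt q)=-4\delta\eta+O(\delta\eta q^{-5/2})<0,
\]
which is impossible. Hence exactly one of the two is positive, and $u\in\{\pm1\}^N$ can be read from the edge set. By \eqref{eq:kkt}, $u_v\partial_vg(u)\le\eta$, that is, $u_v\sum_{v'}w_{vv'}u_{v'}\le1/2$. The left side is an integer, so $u$ is a locally maximal cut. \qed

\end{document}
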